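# A Short Proof of the Structure Theorem for Pareto Solution Sets in Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Yen proved that, when a piecewise linear map from a normed space to a finite-dimensional one is minimized over a polyhedron with respect to a polyhedral convex cone, the Pareto solution set is a finite union of semiclosed polyhedra. We give a short proof which needs only linear equations and one argument along a line segment. If the problem is also cone-convex, the same method yields closed pieces, the global weak sharp minimum property and, for a pointed cone, connectedness by line segments.

**Keywords** Piecewise linear functions · Pareto solution sets · Semiclosed polyhedra · Sign vectors · Global weak sharp minimum

## 1 Introduction

Let $X$ and $Y$ be real normed spaces with $\dim Y<\infty$. By a *polyhedron* we mean the solution set of finitely many inequalities $a(x)\le 0$, where the functions $a$ are continuous and affine. A map $f:X\to Y$ is *piecewise linear* iff $X$ is covered by polyhedra $P_1,\dots,P_k$ such that

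$$f(x)=f_i(x):=T_ix+b_i\qquad \forall x\in P_i,\ i=1,\dots,k,$$

for some continuous linear operators $T_i:X\to Y$ and points $b_i\in Y$. Such a map is Lipschitz with constant $L:=\max_i\|T_i\|$, since every segment splits into finitely many segments, each lying in some $P_i$.

Given such an $f$, a polyhedron $D\subset X$ and a polyhedral convex cone $C\subset Y$, we study the problem

$$\text{(P)}\qquad \min\nolimits_C f(x),\qquad \text{s.t.}\quad x\in D.$$

We say that $x$ *dominates* $y\in Y$ iff $x\in D$ and $y-f(x)\in C\setminus\{0\}$. The *Pareto solution set* $S$ consists of the points $u\in D$ for which $f(u)$ is undominated. The cone is *pointed* iff $C\cap(-C)=\{0\}$; this is assumed only where stated. The map $f$ is a *$C$-function* on $D$ iff

$$(1-t)f(x)+tf(x')-f\big((1-t)x+tx'\big)\in C\qquad\forall x,x'\in D,\ t\in[0,1].$$

The study of the structure of $S$ goes back to the theorem of Arrow, Barankin and Blackwell [1] on linear problems. The main theorem of Yang and Yen [2] states that, for (P), $S$ is a finite union of semiclosed polyhedra. Their proof applies the linear theorem to each piece, invokes the Minkowski–Weyl theorem, and removes the dominated points recursively.

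Later proofs cover more general problems, and also rest on the theory of polyhedra. Fang, Meng and Yang [3] establish a representation of semiclosed polyhedra in order to handle their linear images. Luan [4] works in locally convex spaces and uses a representation of generalized polyhedra by points and directions. Zheng and Yang [5] reduce the problem to linear subproblems in finite dimension. One can also derive the theorem from Fourier–Motzkin elimination [6, Sect. 12.2]. That route requires a reduction of $X$ to finite dimension, an elimination step which keeps track of strict inequalities, an induction on the variables, and a passage to the complement.

The aim of this paper is to prove the theorem without any of these tools. We partition $Y$ into finitely many cells by solving systems of linear *equations*, and show that each cell is either entirely dominated or entirely undominated. The argument is the same for every dimension of $X$, every number of pieces, and every polyhedral convex cone.

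As in [2], we work in the image space and then take preimages. Our one auxiliary statement, Lemma 2.1, is known in the theory of discriminantal, or derived, arrangements, which originates with Manin and Schechtman [7]. In finite dimension it is essentially one implication of a theorem of Fu, Li, Tang and Wang [8, Theorem 1.4] on the sign vectors of translated hyperplanes. We prove it in a few lines by choosing a point with as many active constraints as possible, the classical device for finding a minimal face of a polyhedron (cf. [6, Sect. 8.5]). The contribution is thus the short, self-contained proof; the statements are not claimed as new.

Section 2.1 contains the whole proof of the main theorem. Sections 2.2 and 3 show that the method also gives the results of [2] on cone-convex problems, where connectedness requires a pointed cone.

## 2 Structure of the Pareto Solution Set

### 2.1 Nonconvex Case

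A *semiclosed polyhedron* is the solution set of finitely many inequalities $a(x)\le0$ or $a(x)<0$, where the functions $a$ are continuous and affine.

**Theorem 2.1** (See [2, Theorem 2.1]) *The set $S$ is a finite union of semiclosed polyhedra.*

Let $H$ be any finite set of real affine functions on $X\times Y$. For $I\subset H$, put

$$W_I:=\{y\in Y:\ \exists x\in X \text{ such that } h(x,y)=0\ \ \forall h\in I\}.$$

This set is empty or an affine subspace of $Y$, so it is the solution set of finitely many affine equations. Fix such equations for every $I$, and let $g_1=0,\dots,g_n=0$ be the list of all of them. Classify the points of $Y$ by the signs ($-$, $0$ or $+$) of $g_1,\dots,g_n$, and call the classes *cells*. There are finitely many cells, each is a semiclosed polyhedron, and

$$\text{a cell which meets } W_I \text{ is contained in } W_I. \tag{1}$$

For $p,q\in X\times Y$, we say that $q$ *conforms* to $p$ iff, for every $h\in H$, the number $h(q)$ is zero or has the sign of $h(p)$.

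**Lemma 2.1** *Let $y$ and $y'$ lie in the same cell $\Sigma$. For every $x\in X$ there is $x'\in X$ such that each $h\in H$ has the same sign at $(x',y')$ as at $(x,y)$.*

*Proof* Since $\Sigma$ is defined by equations and strict inequalities, it contains $z:=y'+\varepsilon(y'-y)$ for some $\varepsilon>0$. Put $p:=(x,y)$. Among the points of $X\times\Sigma$ which conform to $p$ (one of them is $p$), choose $q$ so that $I:=\{h\in H: h(q)=0\}$ has the most elements.

By (1), $z\in W_I$. Hence the functions in $I$ vanish at a point $p'$ with second component $z$, and so on the whole segment $[q,p']\subset X\times\Sigma$. No other function in $H$ vanishes anywhere on this segment: the first point where one did would conform to $p$ and have more zeros than $q$. Therefore $p'$ conforms to $p$.

It follows that each $h\in H$ has the same sign at $(\varepsilon p+p')/(1+\varepsilon)$ as at $p$. The second component of this point is $y'$. □

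*Proof of Theorem 2.1* Describe $D,P_1,\dots,P_k$ by finitely many affine inequalities $a(x)\le0$, describe $C$ by finitely many linear inequalities $c(y)\ge0$, and fix coordinates in $Y$. Let $H$ consist of all the functions

$$a(x),\qquad c\big(y-f_i(x)\big),\qquad \text{the coordinates of } y-f_i(x)\qquad (i=1,\dots,k). \tag{2}$$

A point $x$ dominates $y$ iff, for some $i$, we have $x\in D\cap P_i$ and $y-f_i(x)\in C\setminus\{0\}$. This depends only on the signs of the functions (2) at $(x,y)$. By Lemma 2.1, if one point of a cell is dominated, then so are all its points. Consequently,

$$S=\bigcup_{i=1}^k\ \bigcup_{\Sigma\text{ undominated}} D\cap P_i\cap f_i^{-1}(\Sigma). \tag{3}$$

The union is finite, and each of its terms is a semiclosed polyhedron because $f_i$ is continuous and affine. □

*Remark 2.1* The proof does not need $D$ or the $P_i$ to be closed. It therefore applies when they are semiclosed polyhedra and $f$ is discontinuous, a case treated in [3]. One may also replace $C\setminus\{0\}$ by any finite union of semiclosed polyhedra, using its defining functions in place of the functions $c$. The choice $\operatorname{int}C$ gives the weak Pareto solutions.

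*Example 2.1* Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $D=[0,3]$ and $f(x)=(x,\min\{x,2-x\})$. Up to sign, the functions (2) are

$$x,\quad x-1,\quad x-3,\quad y_1-x,\quad y_2-x,\quad y_2+x-2.$$

The cells are cut out by the ten lines

$$y_1\in\{0,1,3\},\qquad y_2\in\{-1,0,1,2,3\},\qquad y_1=y_2,\qquad y_1+y_2=2.$$

The set $f(D)$ consists of seven cells: the points $(0,0)$, $(1,1)$, $(2,0)$, $(3,-1)$ and the open segments between consecutive ones. The two end points and the last segment are undominated, and the other four cells are dominated by $x=0$. So (3) gives $S=\{0\}\cup\,]2,3]$, which is neither closed nor connected.

### 2.2 Convex Case

A set is *connected by line segments* iff any two of its points are joined by a polygonal path lying in it.

**Theorem 2.2** (Cf. [2, Theorem 2.2]) *Let $f$ be a $C$-function on $D$. Then $S$ is a finite union of polyhedra. If, in addition, $C$ is pointed, then $S$ is connected by line segments.*

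Here and in Sect. 3 we use a quantitative variant of Lemma 2.1, again for an arbitrary finite set $H$. It is akin to the estimates of Hoffman [9] and Robinson [10].

**Lemma 2.2** *There is $\kappa>0$ with the following property. If $\Sigma$ is a cell, $(x,y)\in X\times\Sigma$ and $z\in\operatorname{cl}\Sigma$, then some point $(x',z)$ conforms to $(x,y)$ and satisfies $\|x'-x\|\le\kappa\|z-y\|$.*

*Proof* Let $Z_I\subset X\times Y$ be the common zero set of the functions in $I$. If $Z_I\neq\emptyset$, the projection onto $Y$ maps the linear subspace parallel to $Z_I$ onto the one parallel to $W_I$. The latter has finite dimension, so this map has a bounded linear right inverse. Hence one constant $\kappa>0$ satisfies, for all $I$,

$$(x_1,y_1)\in Z_I,\ z\in W_I\ \Longrightarrow\ \exists x':\ (x',z)\in Z_I,\ \ \|x'-x_1\|\le\kappa\|z-y_1\|. \tag{4}$$

We may assume $z\ne y$; then $[y,z[\,\subset\Sigma$. Consider the points $q=(x_1,y_1)$ which conform to $(x,y)$ and satisfy

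$$y_1\in[y,z[,\qquad \|x_1-x\|\le\kappa\|y_1-y\|. \tag{5}$$

One of them is $(x,y)$. Choose $q$ so that $I:=\{h\in H:h(q)=0\}$ has the most elements. By (1), the closed set $W_I$ contains $z$, so (4) provides a point $p'=(x',z)\in Z_I$. Each $(x_2,y_2)\in[q,p']$ satisfies

$$\|x_2-x\|\le\kappa\|y_2-y_1\|+\kappa\|y_1-y\|=\kappa\|y_2-y\|.$$

Thus (5) persists along $[q,p'[$. By the choice of $q$, as in Lemma 2.1, no function outside $I$ vanishes on $[q,p'[$. Hence $p'$ conforms to $(x,y)$, and it satisfies the required estimate. □

Put $K(y):=\{x\in D: y-f(x)\in C\}$. A point $y$ is undominated iff $f(x)=y$ for all $x\in K(y)$. If $f$ is a $C$-function on $D$, then

$$(1-t)K(y)+tK(y')\subset K\big((1-t)y+ty'\big)\qquad\forall y,y'\in Y,\ t\in[0,1]. \tag{6}$$

*Proof of Theorem 2.2* Let $\Sigma$ be an undominated cell in (3) which contains $f(u)$ for some $u\in D$. Take $z\in\operatorname{cl}\Sigma$ and $x\in K(z)$. For $0<t\le1$, the point $(1-t)z+tf(u)$ lies in $\Sigma$ and so is undominated. By (6), it equals $f((1-t)x+tu)$. Letting $t\to0$ gives $f(x)=z$, so $z$ is undominated. We may therefore discard from (3) the cells which miss $f(D)$ and replace the others by their closures, which are polyhedra. This proves the first assertion.

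Now let $C$ be pointed. The sum $\lambda$ of the functions $c$ defining $C$ is then positive on $C\setminus\{0\}$. Fix $u,u'\in S$ and put

$$y_t:=(1-t)f(u)+tf(u'),\qquad \varphi(t):=\inf\{\lambda(f(x)):x\in K(y_t)\}\qquad(0\le t\le1).$$

Each $K(y_t)$ is nonempty by (6), and $u$, $u'$ are minimizers for $t=0$, $t=1$, respectively. As in Benson's efficiency test [11], every minimizer $x$ belongs to $S$. Indeed, a point dominating $f(x)$ would lie in $K(y_t)$ and give a smaller value of $\lambda\circ f$.

The set

$$G:=\{(t,r)\in[0,1]\times\mathbb R:\ \lambda(f(x))\le r\text{ for some }x\in K(y_t)\}$$

is convex, by (6) and the convexity of $\lambda\circ f$ on $D$. A pair $(t,r)$ belongs to $G$ iff some $x$ solves one of $k$ finite systems of nonstrict affine inequalities in $(x,t,r)$. Apply Lemma 2.2 to the functions in these systems, with $\mathbb R^2$ in place of $Y$. It shows that $G$ contains the closure of each cell it meets. So $G$ is closed, and its boundary lies in finitely many lines.

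Since $G$ is closed and convex and its section at $t=0$ is bounded below, all its vertical sections are bounded below. Hence $\varphi$ is finite, every infimum is attained, and $G$ is the epigraph of $\varphi$. Being convex and lower semicontinuous on $[0,1]$, the function $\varphi$ is continuous. Its graph lies in finitely many lines, so it is affine between consecutive points of a partition $0=t_0<\dots<t_m=1$.

Choose a minimizer $u^j$ for each $t_j$, with $u^0=u$ and $u^m=u'$. For $s\in[0,1]$, put $t:=(1-s)t_j+st_{j+1}$. The point $(1-s)u^j+su^{j+1}$ lies in $K(y_t)$ by (6), and the value of $\lambda\circ f$ there is at most

$$(1-s)\varphi(t_j)+s\varphi(t_{j+1})=\varphi(t).$$

So this point is a minimizer, and $[u^j,u^{j+1}]\subset S$ for $j=0,\dots,m-1$. □

Pointedness is not written in the statement of [2, Theorem 2.2]. It is used in the proof there, and it appears as a hypothesis in the account given in [4]. It cannot be omitted, even for linear problems.

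*Example 2.2* Let $D\subset\mathbb R^2$ be the triangle with vertices $(-1,0)$, $(1,0)$ and $(0,1)$. Let $f(x)=(x_1,-x_1,x_2)$ and $C=\mathbb R^2_+\times\mathbb R$. Then $u\in S$ iff $u$ is the only point of $D$ with first coordinate $u_1$. Thus $S=\{(-1,0),(1,0)\}$, which is disconnected.

## 3 Global Weak Sharp Minimum Property

Write $d(\cdot,\Omega)$ for the distance to a set $\Omega$, with $d(\cdot,\emptyset)=+\infty$. The set $S$ has the *global weak sharp minimum property* iff, for some $\gamma>0$,

$$d(x,S)\le\gamma\big[d(f(x),f(S))+d(x,D)\big]\qquad\forall x\in X. \tag{7}$$

This is proved in [2, Theorem 3.1] when $f$ is a $C$-function on $X$. Uniform versions of the property are studied by Hu, Yang and Zheng [12]. The argument below needs convexity only on $D$, and uses it in the familiar way to turn a local estimate into a global one.

**Theorem 3.1** *If $f$ is a $C$-function on $D$, then $S$ has the global weak sharp minimum property.*

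*Proof* We may assume $S\neq\emptyset$. Let $\kappa$ be the constant of Lemma 2.2 for the functions (2). Fix $v\in f(S)$. Since $v$ is undominated, $\emptyset\ne K(v)\subset S$.

Let $w\in D$, and put $y_t:=(1-t)v+tf(w)$. Each $g_j(y_t)$ is affine in $t$, so its sign is constant for small $t>0$. We can therefore fix $t\in\,]0,1[$ such that $y_t$ lies in a cell whose closure contains $v$.

For any $u\in K(v)$, the point $x_t:=(1-t)u+tw$ lies in $K(y_t)$ by (6). Lemma 2.2 gives a point $(x',v)$ which conforms to $(x_t,y_t)$ and satisfies $\|x'-x_t\|\le\kappa t\|f(w)-v\|$. Conformity preserves nonstrict inequalities, so $x'\in K(v)$. Hence

$$d(w,K(v))\le(1-t)\|w-u\|+\kappa t\|f(w)-v\|.$$

Taking the infimum over $u\in K(v)$, rearranging and dividing by $t$, we obtain

$$d(w,K(v))\le\kappa\|f(w)-v\|.$$

For an arbitrary $x\in X$, it follows that

$$d(x,S)\le\|x-w\|+\kappa\|f(w)-v\|\le(1+\kappa L)\|x-w\|+\kappa\|f(x)-v\|.$$

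The infimum over $w\in D$ and $v\in f(S)$ gives (7) with $\gamma=\max\{\kappa,1+\kappa L\}$. □

Since a linear operator is a $C$-function, Theorems 2.2 and 3.1 include the linear cases [2, Theorems 2.3 and 3.2], again with a pointed cone for connectedness.
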